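\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{When can a sparse subspace be estimated from fewer observations than its dimension?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many observations are needed to estimate a $d$-dimensional principal subspace to constant accuracy in the spectral norm. We work in the Gaussian spike model with spikes of fixed order. The orthonormal eigenvectors lie in a weak-$l_r$ ball of sufficiently large fixed radius, and the ambient dimension is a sufficiently large fixed power of $d$. Up to logarithmic factors, the bound of Belomestny and Krymova for sparse subspace tracking asks for $d^{2/(2-r)}$ observations. We prove that $o(d)$ observations suffice if and only if $r<1$. Again up to logarithmic factors, the required number is $d^{r/(2-r)}$ for $1\le r<2$, and lies between $d^{1/(2-r)}$ and $d^{2/(3-r)}$ for $0<r<1$. In the latter case the smaller exponent is exact, and is attained in polynomial time, if an entrywise weak-$l_r$ majorant of the eigenvectors is known.
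\end{abstract}

\section{Introduction}
Estimation of the dominant subspace of a noisy multichannel signal is a basic task in signal processing \cite{yang}. When the number $n$ of channels exceeds the number $t$ of observations, some structure is needed, and a standard choice is to require each of the $d$ leading eigenvectors to lie in a weak-$l_r$ ball \cite{jl,bjnp,ma}. Building on the iterative thresholding scheme of Ma \cite{ma}, Belomestny and Krymova \cite{bk} proposed the tracker SCPAST for this model. Their bound on the squared spectral error has the order $M(t)\log(n\vee t)/t$, where $M(t)$ adds up the numbers of significant coordinates of all $d$ eigenvectors. Even if its constants are read as independent of $d$, for large $n$ the bound is informative only after about $d^{2/(2-r)}$ observations. We ask how far this number can be lowered by any method.

The closest earlier results do not answer this question. For fixed $d$, minimax bounds are given in \cite{bjnp}. Vu and Lei \cite{vl} allow $d$ to grow and the supports to differ, but use the Frobenius norm, for which their lower bound is indeed linear in $d$. Cai, Ma and Wu \cite{cmw} found the optimal spectral rate for eigenvectors with a common support, whose size is necessarily at least $d$. Pati et al.\ \cite{pati} obtained a spectral bound proportional to $d^{3/2}$ for factor models with sparse loadings, and left the optimal dependence on $d$ open. With spikes of fixed order, none of these guarantees applies when $t<d$. Thresholding of the covariance matrix \cite{bl,cz} works for any rank, but needs every row of that matrix to be sparse, and this does not follow from the sparsity of the eigenvectors.

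We show that the problem changes its nature at $r=1$. For $r\ge1$ at least of order $d$ observations are necessary, and we find the exact exponent. For $r<1$ the whole subspace can be recovered from polynomially fewer than $d$ observations, although the data then span a space of much smaller dimension than the one to be estimated. This is an effect of orthogonality. It disappears for well-conditioned non-orthogonal loadings, even if each of them has only two non-zero coordinates at known positions. Our lower bound for $r<1$ comes from a construction of sparse orthonormal bases of hyperplanes, which is optimal up to a constant factor. This lower bound is matched, up to logarithms, when an entrywise majorant of the eigenvectors is known. Without that knowledge our two exponents for $r<1$ do not coincide.

The paper is organized in the following way. Section~\ref{sec:setup} describes the model. Sections~\ref{sec:unknown} and~\ref{sec:known} present two estimators and their non-asymptotic error bounds. Section~\ref{sec:lower} contains the construction and the lower bounds. In Section~\ref{sec:proofs} the theorems are derived from lemmas, which are proved in Appendix~A. The standard results that we use are stated in Appendix~B.

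\section{Main setup}
\label{sec:setup}
We observe independent vectors $x(1),\dots,x(t)\in\R^n$ with distribution $\mathcal N(0,\Sigma)$, where
\begin{equation}
\label{model}
\Sigma=I_n+K,\qquad K=V\Lambda V^\top,\qquad \Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d).
\end{equation}
The matrix $V$ has orthonormal columns $v_1,\dots,v_d$, and $\lambda\le\lambda_j\le\tau\lambda$ for given $\lambda>0$ and $\tau\ge1$. For some $r\in(0,2)$ and $s\ge1$ the columns satisfy the weak-$l_r$ condition
\begin{equation}
\label{weak}
|v_j|_{(k)}\le s\,k^{-1/r},\qquad k=1,\dots,n,
\end{equation}
where $|v|_{(k)}$ is the $k$-th largest modulus of a coordinate of $v$. Let $\mathcal K$ be the compact set of all such matrices $K$. This is the stationary model of \cite{bk} with a common radius $s$. The parameters $d,r,s,\lambda,\tau$ are known, $d<n$, and $n,t\ge3$. As in \cite{bk}, the loss is
\[
l(V,\widehat V)=\|VV^\top-\widehat V\widehat V^\top\|^2=\|(I_n-\widehat V\widehat V^\top)V\|^2,
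\]
where $\|\cdot\|$ is the spectral norm and $\widehat V$ has $d$ orthonormal columns.

Denote by $t^*$ the smallest $t$ for which some estimator achieves $l(V,\widehat V)\le1/10$ with probability at least $3/4$ for every $K\in\mathcal K$.

We also consider the situation where one knows where the large coordinates may occur. A \emph{profile} is an $n\times d$ matrix $\omega$ with non-negative entries whose columns satisfy \eqref{weak}. We say that $V$ obeys $\omega$ if $|V_{ij}|\le\omega_{ij}$ for all $i,j$. For example, the order of the coordinates of each eigenvector by size determines a profile. Define $t^\circ(\omega)$ in the same way as $t^*$, with $V$ restricted to obey a known $\omega$, and put $t^\circ=\max_\omega t^\circ(\omega)$. Clearly $t^\circ\le t^*$.

Throughout, $C,c,C_0,c_1$ are positive constants depending only on $r,\lambda,\tau$. We write $\Pi_E$ for the orthogonal projector onto a subspace $E$. For a set of indices $H$, the corresponding coordinate subspace is $\R^H$ and its projector is $\Pi_H$. Submatrices such as $K_{LH}$ are padded with zeros when necessary, and $|X|$ is the entrywise modulus of $X$. Both estimators use three disjoint batches of $\lfloor t/3\rfloor$ observations. With $\widehat\Sigma_q$ the empirical covariance of batch $q$, we put
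\[
\widehat K_q=\widehat\Sigma_q-I_n,\qquad Z_q=\widehat K_q-K,\qquad q=1,2,3.
\]

\section{Estimation with unknown profile}
\label{sec:unknown}
\subsection{Main steps}
Let $r<1$. Most rows of $K$ are then nearly sparse, but a few need not be. For example, let $V=2^{-1/2}[I_d,\,O^\top]^\top$, where $O$ is the orthogonal Haar matrix, and let $\Lambda=I_d$. The columns of $V$ have bounded $l_r$ norm. However, the constant row of $O$ produces a row of $K$ with $d$ entries equal to $1/(2\sqrt d)$. If $t\ll d$, each of these entries is far below the noise level, while together they have norm $1/2$.

Such rows can be recovered indirectly. For any partition of the indices into a small set $H$ and its complement $L$,
\begin{equation}
\label{key}
K_{LH}K_{HL}=(K^2)_{LL}-(K_{LL})^2 .
\end{equation}
Since $V$ is orthonormal, $K^2=V\Lambda^2V^\top$ is as sparse as $K$. Hence the right-hand side of \eqref{key} can be estimated if $H$ contains the dense rows. This locates the range of $K_{LH}$ and leaves a problem of dimension $2|H|$.

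The following procedure exploits \eqref{key} without knowing $H$. Put
\[
\eps=\sqrt{\frac{\log n}{t}},\qquad E_H(K')=\R^H+K'\R^H,\qquad K^{(0)}=0 .
\]
For $q=1,2,3$ perform two steps.
\begin{enumerate}
\item \textit{projection}: for every set $H$ with $1\le|H|\le\eps^{-2}$, form the subspace $E=E_H(K^{(q-1)})$.
\item \textit{fitting}: select, measurably, a matrix $K^{(q)}\in\mathcal K$ such that for all these $H$
\begin{equation}
\label{fit}
\|\Pi_E(\widehat K_q-K^{(q)})\Pi_E\|\le C_0\,\eps\sqrt{|H|}.
\end{equation}
If there is no such matrix, take a fixed element of $\mathcal K$.
\end{enumerate}
The estimator $\widehat V$ is an orthonormal basis of the range of $K^{(3)}$.

\subsection{Convergence}
\begin{theorem}
\label{th:unknown}
Let $C_0$ be large enough. For every $K\in\mathcal K$, with probability at least $1-9n^{-3}$,
\[
l(V,\widehat V)\le C\times
\begin{cases}
s^r\sqrt{d\log n}\,\bigl(\frac{\log n}{t}\bigr)^{(3-r)/4}, & 0<r<1,\\[4pt]
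s\sqrt d\,\log n\,\bigl(\frac{\log n}{t}\bigr)^{1/2}, & r=1,\\[4pt]
s^r d^{r/2}\bigl(\frac{\log n}{t}\bigr)^{1-r/2}, & 1<r<2.
\end{cases}
\]
\end{theorem}

\begin{remark}
For $r<1$ the error is small once $t$ is a large multiple of $(s^{2r}d\log n)^{2/(3-r)}\log n$, and the exponent $2/(3-r)$ is less than one. For $r>1$ the factor $d$ contained in $M(t)$ is replaced by $d^{r/2}$. The procedure is an exhaustive search, so it shows what is statistically possible but does not replace a fast tracker.
\end{remark}

\section{Estimation with known profile}
\label{sec:known}
\subsection{Main steps}
Let $r<1$ and let a profile $\omega$ be given. Now \eqref{key} can be used explicitly. Put
\[
\delta=\frac{\log^2(nt)}{t},\qquad
\Omega=\frac{s^{2r}d\,\delta^{1-r}\log(en)}{1-r},\qquad
m=n\wedge\lceil(\Omega t^2)^{1/3}\rceil .
\]
Let $B=\omega\omega^\top$. Let $H$ consist of the $m$ indices $i$ with the largest sums $\sum_k\min(B_{ik},\delta)$, and let $L$ be its complement. Define the symmetric mask $M_{ik}=1_{\{B_{ik}>\delta\}}$, the sets $N_i=\{k:M_{ik}=1\}$ and the projectors $\Pi_i=\Pi_{N_i}$.
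\begin{enumerate}
\item \textit{masking}: compute the matrices $X_1,X_2$ with entries
\[
(X_1)_{ik}=M_{ik}(\widehat K_1)_{ik},\qquad
(X_2)_{ik}=M_{ik}\,e_i^\top\widehat K_1\Pi_i\widehat K_2e_k,\qquad i,k\in L.
\]
\item \textit{projection}: let $G$ be the symmetric part of $X_2-X_1^2$. Let $E$ be spanned by $\R^H$ and the $m\wedge|L|$ leading eigenvectors of $G$ in $\R^L$.
\item \textit{completion}: let $\widehat V$ consist of the $d$ leading eigenvectors of
\[
\widetilde K=X_1+\Pi_H\widehat K_3\Pi_E+\Pi_E\widehat K_3\Pi_H-\Pi_H\widehat K_3\Pi_H .
\]
\end{enumerate}
The method needs only matrix products and two eigendecompositions. The matrix $X_1$ is the masked covariance estimator studied in \cite{lv,cgt}, and $X_2$ is an analogue for $K^2$.

\subsection{Convergence}
\begin{theorem}
\label{th:known}
Let $0<r<1$ and let $V$ in \eqref{model} obey the profile $\omega$. With probability at least $3/4$,
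\[
l(V,\widehat V)\le C\log(nt)\left(\frac{s^{2r}d}{t^{2-r}}\right)^{1/3}.
\]
\end{theorem}

\begin{remark}
Thus $(s^{2r}d)^{1/(2-r)}$ observations suffice, up to logarithms. For fixed $s$ this is the square root of the number required by the bound of \cite{bk}. For $r<1$ we make no claim that the decay in $t$ beyond the threshold is optimal in Theorems~\ref{th:unknown} and~\ref{th:known}.
\end{remark}

\section{Lower bounds}
\label{sec:lower}
\subsection{Sparse bases of hyperplanes}
The hard instances for $r<1$ are hyperplanes of $\R^{d+1}$ whose normal vector is spread over many coordinates. The next result determines how many are possible. Put $s_0(r)=\bigl(2(2^{r/2}-1)^{-2}\bigr)^{1/r}$ for $r<1$, and $s_0(r)=3$ for $r\ge1$.

\begin{theorem}
\label{th:basis}
Let $0<r<1$, $s\ge s_0(r)$, and let $m$ be a power of two with $2\le m\le d+1$. The hyperplane
\[
\{x\in\R^{d+1}:\ x_1+\dots+x_m=0\}
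\]
has an orthonormal basis with $\|v_j\|_r\le s$ for all $j$, provided that
\[
d+1\ \ge\ m+\frac{32}{1-2^{r-1}}\cdot\frac{m^{2-r}}{s^{2r}} .
\]
Conversely, if such a basis exists, then $d\ge m^{2-r}/(2s^{2r})$.
\end{theorem}

\subsection{Number of observations}
\begin{theorem}
\label{th:lower}
Let $s\ge s_0(r)$ and $n\ge 2d\vee n_0$, where $n_0$ is an absolute constant.
\begin{enumerate}
\item[(a)] If $0<r<1$, then $t^\circ\ge c\min\{d,(s^{2r}d)^{1/(2-r)}\}$.
\item[(b)] If $1\le r<2$ and $(s^2d)^{r/(2-r)}\le\sqrt n$, then
\[
t^\circ\ge c\,(s^2d)^{r/(2-r)},\qquad t^*\ge c\,(s^2d)^{r/(2-r)}\log n .
\]
\item[(c)] If $1\le r<2$, $t\ge\log n$ and $(s^2dt/\log n)^{r/2}\le\sqrt n$, then for every estimator there is $K\in\mathcal K$ such that, with probability at least $1/2$,
\[
l(V,\widehat V)\ge c\min\Bigl\{1,\ s^rd^{r/2}\Bigl(\frac{\log n}{t}\Bigr)^{1-r/2}\Bigr\}.
\]
\item[(d)] Replace $K$ in \eqref{model} by $AA^\top$, where $A$ has the non-orthogonal columns $\sqrt\lambda\,(e_j+z_je_{d+1})$, $j=1,\dots,d$, and $z\in\{\pm d^{-1/2}\}^d$ is unknown. Estimating the range of $A$ with loss at most $1/10$ and probability at least $3/4$ for all $z$ requires $t\ge cd$.
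\end{enumerate}
\end{theorem}

\begin{remark}
Under the conditions of (c), Theorem~\ref{th:unknown} gives the minimax rate up to a constant for $1<r<2$. In (d) the loadings have two non-zero entries each, of known positions and moduli, and the spikes equal $\lambda$ or $2\lambda$. So orthogonality cannot be replaced by a bounded condition number in Theorems~\ref{th:unknown} and~\ref{th:known}.
\end{remark}

Theorems~\ref{th:unknown}, \ref{th:known} and~\ref{th:lower} immediately give the following summary.

\begin{corollary}
Fix $r,\lambda,\tau$, $s\ge s_0(r)$ and $a>2\max\{1,r/(2-r)\}$. Let $n=\lceil d^a\rceil$ and $d\to\infty$. Up to factors polynomial in $\log d$, the numbers of observations are
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
 & $0<r<1$ & $1\le r<2$\\ \hline
known profile, $t^\circ$ & $d^{1/(2-r)}$ & $d^{r/(2-r)}$\\
unknown profile, $t^*$ & between $d^{1/(2-r)}$ and $d^{2/(3-r)}$ & $d^{r/(2-r)}$
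\end{tabular}
\end{center}
Each of $t^\circ$ and $t^*$ is $o(d)$ if and only if $r<1$.
\end{corollary}

\section{Proofs}
\label{sec:proofs}
We repeatedly use the fact that $\|X\|\le\rho$ if all rows and columns of $X$ have $l_1$ norm at most $\rho$. Orthonormality of $V$ gives the entrywise bounds
\begin{equation}
\label{dom}
|K|\le C|V||V|^\top,\qquad |K^2|\le C|V||V|^\top .
\end{equation}
For $r<1$, sparsity enters the upper bounds only through the next lemma.

\begin{lemma}
\label{lem:mass}
Let $0<r<1$, let $\omega$ be a profile and let $\delta>0$. Then
\[
\sum_{i,k}\min\{(\omega\omega^\top)_{ik},\delta\}\le\frac{s^{2r}d\,\delta^{1-r}\log(en)}{1-r}.
\]
\end{lemma}

\subsection{Bound for unknown profile}
Put $\Delta_q=K^{(q)}-K$.

\begin{lemma}
\label{lem:feasible}
If $C_0$ is large enough, then with probability at least $1-9n^{-3}$
\begin{equation}
\label{tests}
\|\Pi_E\Delta_q\Pi_E\|\le2C_0\,\eps\sqrt{|H|},\qquad E=E_H(K^{(q-1)}),
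\end{equation}
simultaneously for $q=1,2,3$ and all $H$ with $1\le|H|\le\eps^{-2}$.
\end{lemma}

The rest of the argument is deterministic. Write each $K^{(q)}$, $q\ge1$, in the form \eqref{model} with a matrix $V^{(q)}$ satisfying \eqref{weak}, and put
\[
\bar B=|V||V|^\top+\sum_{q=1}^3|V^{(q)}||V^{(q)}|^\top .
\]

\begin{lemma}
\label{lem:core}
Assume \eqref{tests} and $\eps^2\le1/2$. Let $1\le|H|\le\eps^{-2}$, and suppose that $\sum_k\min(\bar B_{ik},\eps)\le\rho\le1$ for all $i\notin H$. Then
\[
\|\Delta_3\|^2\le C(\rho+\eps^2|H|).
\]
\end{lemma}

\begin{lemma}
\label{lem:dense}
Assume \eqref{tests} and $1\le r<2$. Put $\ell=\log(en)$ if $r=1$ and $\ell=1$ otherwise. For every integer $m\ge1$ with $4m\eps^2\le1$,
\[
\|\Delta_3\|^2\le C(m\eps^2+\ell^2s^2d\,m^{1-2/r}).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:unknown}]
We work on the event \eqref{tests}. The projector $I_n-\widehat V\widehat V^\top$ annihilates $K^{(3)}$, so
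\[
\lambda\, l^{1/2}(V,\widehat V)\le\|(I_n-\widehat V\widehat V^\top)K\|\le\|\Delta_3\|.
\]

Let $r<1$. By Lemma~\ref{lem:mass} and the subadditivity of $\min(\cdot,\eps)$,
\[
\sum_{i,k}\min(\bar B_{ik},\eps)\le\bar\Omega:=\frac{4s^{2r}d\,\eps^{1-r}\log(en)}{1-r}.
\]
We have to prove $l(V,\widehat V)\le C\rho$ with $\rho=\eps\bar\Omega^{1/2}$. Since $l\le1$, we may assume $\rho\le1/4$, which implies $\eps^2\le1/2$ and $\bar\Omega^{1/2}\ge\eps$. Let $H$ consist of the $n\wedge\lceil\bar\Omega^{1/2}/\eps\rceil$ indices with the largest sums $\sum_k\min(\bar B_{ik},\eps)$. Then $\eps^2|H|\le2\rho$, and every other index has sum at most $\bar\Omega/|H|\le\rho$. Lemma~\ref{lem:core} gives the claim. The set $H$ depends on the data, which is allowed because \eqref{tests} is uniform in $H$.

Let $r\ge1$ and $\psi=(\ell s\sqrt d)^r\eps^{2-r}$. We may assume $\psi\le1/8$, so that $\eps\le1$. For $m=\lceil(\ell s\sqrt d/\eps)^r\rceil$ we have $\ell^2s^2d\,m^{1-2/r}\le m\eps^2\le2\psi$, and Lemma~\ref{lem:dense} gives $l(V,\widehat V)\le C\psi$.
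\end{proof}

\subsection{Bound for known profile}
We use the notation of Section~\ref{sec:known}. Since $\Omega/t\le Cs^{2r}d\,t^{r-2}\log^3(nt)$, it is enough to prove $l(V,\widehat V)\le C\sqrt\rho$ with $\rho=(\Omega/t)^{2/3}$. We may assume $\Omega\le t/8$. Together with the definition of $\Omega$, which gives $\Omega t^2\ge1$, this yields
\[
\rho\le1,\qquad m\le2t\sqrt\rho\le t,\qquad \log n\le t .
\]
By Lemma~\ref{lem:mass}, every $i\in L$ satisfies $\sum_k\min(B_{ik},\delta)\le\Omega/m\le\rho$. Therefore
\begin{equation}
\label{light}
|N_i|\le D:=\rho/\delta\le t,\qquad \sum_{k\notin N_i}B_{ik}\le\rho,\qquad \sum_{k\notin N_i}B_{ik}^2\le\rho\delta,\qquad i\in L.
\end{equation}
By the symmetry of $M$, the first inequality implies
\begin{equation}
\label{overlap}
\sum_{i\in L}\|\Pi_iy\|_2^2\le D\|y\|_2^2,\qquad y\in\R^L .
\end{equation}
The next two lemmas are stated under these conditions. The first adapts the analysis of masked covariance matrices in \cite{cgt}.

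\begin{lemma}
\label{lem:mask}
Let $J_i$, $i\in L$, be fixed $n\times n$ matrices with $\|J_i\Pi_i\|\le\kappa$. Let $\mathcal T_J(Z)$ be the matrix with entries $M_{ik}\,e_i^\top ZJ_ie_k$, $i,k\in L$. Then $\E\|\mathcal T_J(Z_q)\|\le C\kappa\sqrt\rho$.
\end{lemma}

\begin{lemma}
\label{lem:square}
With probability at least $4/5$,
\[
\|X_1-K_{LL}\|+\|X_2-(K^2)_{LL}\|\le C\sqrt\rho .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:known}]
On the event of Lemma~\ref{lem:square}, identity \eqref{key} gives $\|G-K_{LH}K_{HL}\|\le\eta:=C\sqrt\rho$. The matrix $K_{LH}K_{HL}$ has rank at most $m$. By Weyl's inequality, every unit vector $y\perp E$ satisfies $y^\top Gy\le\eta$, and hence $\|K_{HL}y\|_2^2\le2\eta$. Thus $\|\Pi_HK(I_n-\Pi_E)\|^2\le2\eta$.

The subspace $E$ has dimension at most $2m$ and is independent of the third batch. By Lemma~\ref{lem:cov}, $\|\Pi_EZ_3\Pi_E\|^2\le Cm/t\le C\sqrt\rho$ with probability at least $19/20$. Comparing $\widetilde K$ with
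\[
K=K_{LL}+\Pi_HK+K\Pi_H-\Pi_HK\Pi_H,
\]
we obtain $\|\widetilde K-K\|^2\le C\sqrt\rho$ with probability at least $3/4$. Apart from the $d$ leading ones, the eigenvalues of $\widetilde K$ have modulus at most $\|\widetilde K-K\|$. Consequently
\[
\lambda\, l^{1/2}(V,\widehat V)\le\|(I_n-\widehat V\widehat V^\top)K\|\le2\|\widetilde K-K\|. \qedhere
\]
\end{proof}

\subsection{Construction of the bases}
The differences $(e_a-e_b)/\sqrt p$, $a<b$, form a tight frame of the hyperplane of zero-sum vectors in $\R^p$. By Naimark's dilation they become orthonormal after auxiliary coordinates are added. We need these coordinates to be sparse too, and we obtain this from the exterior square of the Haar matrix. The Haar matrix as a sparse orthogonal matrix with a full row was studied in \cite{cs}.

\begin{lemma}
\label{lem:wedge}
Let $0<r<1$, let $p\ge2$ be a power of two, and let $y_1,\dots,y_p$ be orthonormal vectors. There are vectors $g_{ab}\in\R^{(p-1)(p-2)/2}$ with $\|g_{ab}\|_r^r\le(2^{r/2}-1)^{-2}$ such that
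\[
\Bigl(\frac{y_a-y_b}{\sqrt p},\ g_{ab}\Bigr),\qquad 1\le a<b\le p,
\]
is an orthonormal basis of $\mathrm{span}\{y_a-y_b\}\oplus\R^{(p-1)(p-2)/2}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:basis}]
Let $\mathcal U_m$ be the space of zero-sum vectors in $\R^m$. Put $\sigma=s^r/4\ge1$ and $\gamma=2/(1-2^{r-1})$. We show by induction over powers of two that $\mathcal U_m\oplus\R^{N(m)}$ has an orthonormal basis in the $l_r$ ball of radius $s$, for some
\[
N(m)\le\gamma\, m^{2-r}/\sigma^2 .
\]
Adding coordinate vectors then proves the first assertion.

For $m=1$ take $N(1)=0$ and the empty basis. For $m\ge2$ let $q$ be the largest power of two not exceeding $\min(m/2,\sigma m^{r/2})$. Split the $m$ coordinates into $p=m/q$ blocks of size $q$, and let $y_1,\dots,y_p$ be their normalized indicators. Then $\mathcal U_m$ is the orthogonal sum of $\mathrm{span}\{y_a-y_b\}$ and $p$ copies of $\mathcal U_q$. Apply Lemma~\ref{lem:wedge} to the first summand and the induction hypothesis to the others, with disjoint sets of auxiliary coordinates. The new vectors $v$ satisfy
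\[
\|v\|_r^r\le2q\,m^{-r/2}+(2^{r/2}-1)^{-2}\le2\sigma+s^r/2=s^r .
\]
Either $p=2$ or $p\le2m^{1-r/2}/\sigma$. In both cases, since $q\le m/2$,
\[
N(m)=\frac{(p-1)(p-2)}2+pN(q)\le\frac{2m^{2-r}}{\sigma^2}+\frac{\gamma\, m\,q^{1-r}}{\sigma^2}
\le\frac{(2+2^{r-1}\gamma)\,m^{2-r}}{\sigma^2}.
\]
As $2+2^{r-1}\gamma=\gamma$, the induction is complete.

For the converse, the projector $P=\sum_jv_jv_j^\top$ onto the hyperplane has $m(m-1)$ entries equal to $-1/m$. By the subadditivity of $x\mapsto x^r$,
\[
\frac{m^{2-r}}2\le\sum_{i,k}|P_{ik}|^r\le\sum_j\|v_j\|_r^{2r}\le d\,s^{2r}. \qedhere
\]
\end{proof}

\subsection{Lower bounds}
We use two standard packings.

\begin{lemma}
\label{lem:pack}
(i) There are at least $e^{m/8}/2$ vectors in $\{\pm m^{-1/2}\}^m$ whose pairwise inner products have modulus at most $1/2$.

(ii) Let $n\ge2d\vee n_0$ and $1\le m\le\sqrt n$. There are at least $n^{m/8}$ unit vectors in $\R^{n-d}$, each with $m$ entries equal to $m^{-1/2}$, whose pairwise inner products are at most $1/2$.
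\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
For $\Sigma,\Sigma'\succeq I_n$, the Kullback--Leibler divergence between the laws of the samples is at most its symmetrized version
\begin{equation}
\label{kl}
\frac t2\,\mathrm{tr}\bigl(\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}(\Sigma-\Sigma')\bigr)\le\frac t2\|\Sigma-\Sigma'\|_{\rm F}^2 .
\end{equation}
The function $l^{1/2}$ is a metric. So, if the subspaces of a finite family have pairwise losses at least $\theta$, an estimator with loss less than $\theta/4$ identifies the true one, and Lemma~\ref{lem:fano} applies. In all families below, two projectors differ by $\pm(yy^\top-y'y'^\top)$ with unit vectors $y,y'$. Then
\[
l=1-\langle y,y'\rangle^2=\tfrac12\|yy^\top-y'y'^\top\|_{\rm F}^2 .
\]
In (a)--(c) we take $\Lambda=\lambda I_d$ and use that $\|v\|_r\le s$ implies \eqref{weak}. A bound $t\ge cm$ is trivial for bounded $m$ and small $c$, so whenever we use packing (i) we may assume that $m$ is large.

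(a) By Theorem~\ref{th:basis} there is a sparse basis $V_0$ of the hyperplane with $m\ge c\min\{d,(s^{2r}d)^{1/(2-r)}\}$. Embed $\R^{d+1}$ in $\R^n$ and change the signs of the first $m$ rows of $V_0$ according to the vectors $y$ of packing (i). All the resulting matrices obey the profile $|V_0|$, and their projectors are $I_{d+1}-yy^\top$. The pairwise losses are at least $3/4$, and the divergences are at most $\lambda^2t$. Lemma~\ref{lem:fano} gives $t^\circ\ge cm$.

(b), (c) We perturb a single direction of the subspace, as in \cite{bjnp,vl}, but share the perturbation among all $d$ eigenvectors. Let $w=d^{-1/2}(e_1+\dots+e_d)$ and $0<\alpha\le1$. Let $u$ be a unit vector with $m$ entries of modulus $m^{-1/2}$, all outside the first $d$ coordinates. Put
\[
y=\sqrt{1-\alpha^2}\,w+\alpha u,\qquad v_j=e_j+\frac{y-w}{\sqrt d},\quad j=1,\dots,d .
\]
These vectors are orthonormal, since they are the images of $e_1,\dots,e_d$ under the isometry that sends $w$ to $y$ and fixes $w^\perp\cap\R^d$. Their projector is $I_d-ww^\top+yy^\top$. Put $b=s^2d/9\ge1$. If
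\begin{equation}
\label{admissible}
\alpha^2\le b\,m^{1-2/r},
\end{equation}
then
\[
\|v_j\|_r^r\le1+d^{1-r}+m\Bigl(\frac{\alpha^2}{md}\Bigr)^{r/2}\le2+(s/3)^r\le s^r .
\]

For (b) take $\alpha=1$ and $m=\lfloor b^{r/(2-r)}\rfloor$, so that \eqref{admissible} holds. With $u$ ranging over either packing, the pairwise losses are at least $3/4$ and the divergences are at most $\lambda^2t$. Packing (i) on a fixed set of coordinates leaves $|V|$ unchanged and gives $t^\circ\ge cm$. Packing (ii) gives $t^*\ge cm\log n$.

For (c) take $m=\lfloor(b/\eps^2)^{r/2}\rfloor\ge1$ and $\alpha^2=c_1\min(1,m\eps^2)$ with $c_1\le1$. Again \eqref{admissible} holds. For packing (ii) we have $1-\alpha^2\le\langle y,y'\rangle\le1-\alpha^2/2$, so the pairwise losses lie in $[3\alpha^2/4,2\alpha^2]$. The divergences are at most $2c_1\lambda^2m\log n$. For small $c_1$ and large $n_0$, Lemma~\ref{lem:fano} shows that $l(V,\widehat V)\ge3\alpha^2/16$ with probability at least $1/2$ under some member of the family. It remains to note that $m\eps^2\ge\frac12b^{r/2}\eps^{2-r}$.

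(d) The range of $A$ is the hyperplane of $\R^{d+1}$ with unit normal $(z-e_{d+1})/\sqrt2$. For $z$ in packing (i) with $m=d$, the inner products of these normals lie in $[1/4,3/4]$. Hence the pairwise losses are at least $7/16>4/10$. Moreover $\|\Sigma-\Sigma'\|_{\rm F}^2=2\lambda^2\|z-z'\|_2^2\le8\lambda^2$. Now \eqref{kl} and Lemma~\ref{lem:fano} give $t\ge cd$.
\end{proof}

\section*{Conclusions}
In the spectral norm, the cost of a subspace with sparse eigenvectors can be much smaller than the sum of the costs of these eigenvectors. In the setting of the Corollary, the exponent $2/(2-r)$ in the number of observations can be lowered to $r/(2-r)$, and no further, when $r\ge1$. For $r<1$ it can be lowered below one, but not below $1/(2-r)$, and this value is attained when a profile is known. Two questions remain open for $r<1$ and unknown profile: the exact exponent in the interval $[1/(2-r),\,2/(3-r)]$, and whether a polynomial-time method can succeed with $o(d)$ observations.

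\section*{Appendix A. Proofs of Lemmas}
\subsection*{Proof of Lemma \ref{lem:mass}}
The function $\min(\cdot,\delta)$ is subadditive on $[0,\infty)$. After sorting each column of $\omega$, the sum is therefore at most $d\sum_{a,b\le n}\min\{s^2(ab)^{-1/r},\delta\}$. For fixed $a$ the sum over $b$ is at most
\[
\int_0^\infty\min\{s^2(ab)^{-1/r},\delta\}\,db=\frac{s^{2r}\delta^{1-r}}{(1-r)\,a}.
\]
Finally, $\sum_{a\le n}1/a\le\log(en)$.

\subsection*{Proof of Lemma \ref{lem:feasible}}
Condition on the batches preceding batch $q$. There are at most $n^m$ sets $H$ of size $m$, and each subspace $E_H(K^{(q-1)})$ is then fixed and has dimension at most $2m$. Apply Lemma~\ref{lem:cov} with $u=4m\log n$. Since $m\eps^2\le1$, it gives $\|\Pi_EZ_q\Pi_E\|\le C_0\eps\sqrt m$ for all admissible $H$, except with probability $\sum_{m\ge1}2n^{-3m}\le3n^{-3}$. On this event $K$ itself satisfies \eqref{fit}, and hence so does $K^{(q)}$. The triangle inequality and a union bound over $q$ finish the proof.

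\subsection*{Proof of Lemma \ref{lem:core}}
Let $L$ be the complement of $H$.

\textit{Step 1: the block $K_{LL}$.} Apply \eqref{tests} to the sets $\{i,k\}$. The corresponding subspace contains $e_i$, $e_k$ and $K^{(q-1)}e_k$, and $\|K^{(q-1)}\|\le\tau\lambda$. Hence, for all $i,k$ and $q=1,2,3$,
\begin{equation}
\label{entries}
|(\Delta_q)_{ik}|\le C\eps,\qquad |(\Delta_qK^{(q-1)})_{ik}|\le C\eps .
\end{equation}
By \eqref{dom} we also have $|\Delta_q|\le C\bar B$. Therefore
\begin{equation}
\label{rows}
\|\Delta_qe_i\|_1\le C\rho\quad(i\in L),\qquad \|(\Delta_q)_{LL}\|\le C\rho .
\end{equation}

\textit{Step 2: the block $(K^2)_{LL}$.} Let $q\in\{2,3\}$ and $F_q=(K^{(q)})^2-K^2$. Substituting $K=K^{(q-1)}-\Delta_{q-1}$ into $F_q=\Delta_qK+K\Delta_q+\Delta_q^2$, we get
\[
F_q=\Delta_qK^{(q-1)}+K^{(q-1)}\Delta_q-\Delta_q\Delta_{q-1}-\Delta_{q-1}\Delta_q+\Delta_q^2 .
\]
Let $i,k\in L$. The $(i,k)$ entries of the first two terms have modulus at most $C\eps$ by \eqref{entries}. In each of the other terms, this entry is the inner product of a vector with entries of modulus at most $C\eps$ and a vector of $l_1$ norm at most $C\rho\le C$. So $|(F_q)_{ik}|\le C\eps$. On the other hand, \eqref{dom} applied to $K$ and $K^{(q)}$ gives $|F_q|\le C\bar B$. Thus $|(F_q)_{ik}|\le C\min(\bar B_{ik},\eps)$ on $L\times L$, and $\|(F_q)_{LL}\|\le C\rho$.

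\textit{Step 3: the remaining rows.} Apply \eqref{key} to $K$ and to $K^{(q)}$. Steps 1 and 2 give
\begin{equation}
\label{gram}
\|K^{(q)}_{LH}K^{(q)}_{HL}-K_{LH}K_{HL}\|\le C\rho,\qquad q=2,3 .
\end{equation}
Let $y$ be a unit vector orthogonal to $E=E_H(K^{(2)})$. Then $y\in\R^L$ and $K^{(2)}_{HL}y=0$. By \eqref{gram} with $q=2$ we have $\|K_{HL}y\|_2^2\le C\rho$. By \eqref{gram} with $q=3$ we then have $\|K^{(3)}_{HL}y\|_2^2\le C\rho$. Hence
\[
\|\Pi_H\Delta_3(I_n-\Pi_E)\|\le C\sqrt\rho .
\]
Since $\R^H\subset E$, inequality \eqref{tests} gives $\|\Pi_H\Delta_3\Pi_E\|\le2C_0\eps\sqrt{|H|}$. The lemma now follows from \eqref{rows} and $\|\Delta_3\|\le\|(\Delta_3)_{LL}\|+2\|\Pi_H\Delta_3\|$.

\subsection*{Proof of Lemma \ref{lem:dense}}
Write $V=V'+V''$, where $V'$ keeps the $m\wedge n$ entries of largest modulus in each column. By \eqref{weak}, the columns of $V'$ have $l_1$ norm at most $C\ell s\,m^{1-1/r}$, and those of $V''$ have $l_2$ norm at most $Cs\,m^{1/2-1/r}$. For $\|z\|_2\le1$ the Cauchy--Schwarz inequality gives
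\[
\|V'z\|_1\le C\ell s\sqrt d\,m^{1-1/r},\qquad \|V''z\|_2\le Cs\sqrt d\,m^{1/2-1/r}.
\]
Any vector $f$ is within Euclidean distance $\|f\|_1/\sqrt m$ of a vector with at most $m$ non-zero entries. The same estimates hold for $V^{(3)}$. So, with $\beta=C\ell s\sqrt d\,m^{1/2-1/r}$, for every unit vector $x$ there is a set $H$ of size at most $2m$ such that
\[
\|\Delta_3x\|_2\le\|\Pi_H\Delta_3x\|_2+\beta .
\]
Apply this first to a leading right singular vector of $\Delta_3$, which gives a set $H$, and then to one of $\Delta_3\Pi_H$, which gives a set $H'$. By the symmetry of $\Delta_3$ and \eqref{tests} for $H\cup H'$,
\[
\|\Delta_3\|\le\|\Delta_3\Pi_H\|+\beta\le\|\Pi_{H'}\Delta_3\Pi_H\|+2\beta\le4C_0\eps\sqrt m+2\beta .
\]

\subsection*{Proof of Lemma \ref{lem:mask}}
We may take $\kappa=1$. The matrix $\mathcal T_J(Z_q)$ is the average of $\lfloor t/3\rfloor$ independent copies of $S=\mathcal T_J(xx^\top-\Sigma)$, where $x\sim\mathcal N(0,\Sigma)$. Recall that $\mathrm{Var}(x^\top Qx)\le2\|\Sigma\|^2\|Q\|_{\rm F}^2$ for every matrix $Q$.

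Let $y\in\R^L$ be a unit vector. The coordinate $(Sy)_i$ is the centred quadratic form with $Q=e_i(J_i\Pi_iy)^\top$, and $\|Q\|_{\rm F}\le\|\Pi_iy\|_2$. The coordinate $(S^\top y)_k$ is the centred quadratic form with
\[
Q=\sum_{i\in N_k\cap L}y_i\,e_i(J_ie_k)^\top .
\]
Here $\|J_ie_k\|_2\le1$ because $k\in N_i$, so $\|Q\|_{\rm F}\le\|\Pi_ky\|_2$. Summing the variances and using \eqref{overlap}, we find that $\E S^\top S$ and $\E SS^\top$ have norm at most $CD$.

Each row and each column of $S$ has at most $D$ non-zero entries. Each entry is a centred product of two jointly Gaussian variables of bounded variance, so it has a uniformly subexponential tail. Hence the maximum of $\|S\|^2$ over the batch has expectation at most $CD^2\log^2(nt)$. By Lemma~\ref{lem:tropp},
\[
\E\|\mathcal T_J(Z_q)\|\le C\sqrt{\frac{D\log n}{t}}+C\,\frac{D\log^2(nt)}{t}\le C(\sqrt\rho+\rho)\le C\sqrt\rho .
\]

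\subsection*{Proof of Lemma \ref{lem:square}}
By \eqref{dom} we have $|K|\le CB$ and $|K^2|\le CB$. By \eqref{light}, the parts of $K_{LL}$ and $(K^2)_{LL}$ outside the mask therefore have norm at most $C\rho$. On the mask, $X_1-K_{LL}$ equals $\mathcal T_J(Z_1)$ with $J_i=I_n$. The entries of $X_2-(K^2)_{LL}$ on the mask are
\begin{equation}
\label{three}
M_{ik}\,e_i^\top Z_1\Pi_i\widehat K_2e_k+M_{ik}\,e_i^\top K\Pi_iZ_2e_k-M_{ik}(RK)_{ik},
\end{equation}
where $R$ has the rows $e_i^\top K(I_n-\Pi_i)$ for $i\in L$ and zero rows otherwise. By \eqref{light}, the rows of $R$, and hence those of $RK$, have Euclidean norm at most $C\sqrt{\rho\delta}$.

The first term of \eqref{three} defines $\mathcal T_J(Z_1)$ with $J_i=\Pi_i\widehat K_2$. Since $|N_i|\le t$ and $\log n\le t$, Lemma~\ref{lem:cov} with $u=\log(40n)$ shows that $\max_{i\in L}\|\Pi_i\widehat K_2\Pi_i\|\le C$ with probability at least $19/20$. On this event Lemma~\ref{lem:mask} applies conditionally on the second batch.

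Since $\Pi_iKe_i=(K-R^\top)e_i$ for $i\in L$, the second term defines the transpose of $\mathcal T_J(Z_2)$ with $J_k=K-R^\top$ for all $k$. Lemma~\ref{lem:mask} applies because
\[
\|(K-R^\top)\Pi_k\|\le\|K\|+\|R^\top\Pi_k\|_{\rm F}\le C+C\sqrt{D\rho\delta}\le C .
\]

For the third term, the Cauchy--Schwarz inequality and \eqref{overlap} give, for a unit vector $y\in\R^L$,
\[
\sum_{i\in L}(e_i^\top RK\Pi_iy)^2\le C\rho\delta\sum_{i\in L}\|\Pi_iy\|_2^2\le C\rho^2 .
\]

We have used Lemma~\ref{lem:mask} for three matrices. By Markov's inequality, each of them has norm at most $C\sqrt\rho$ outside an event of probability $1/20$. Together with the event concerning $\widehat K_2$, the total exceptional probability is at most $1/5$.

\subsection*{Proof of Lemma \ref{lem:wedge}}
Let $W$ be the $(p-1)\times p$ matrix whose rows are the non-constant Haar vectors. Thus each dyadic interval of length $2^k\ge2$ gives a row equal to $2^{-k/2}$ on its left half, $-2^{-k/2}$ on its right half, and zero elsewhere. These rows are an orthonormal basis of the zero-sum vectors, and each index lies in one dyadic interval of each length. So the columns $w_a$ of $W$ satisfy
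\[
\langle w_a,w_b\rangle=\delta_{ab}-\frac1p,\qquad \|w_a\|_r^r\le\sum_{k\ge1}2^{-kr/2}=\frac1{2^{r/2}-1},
\]
where $\delta_{ab}$ is the Kronecker symbol. Let $g_{ab}=w_a\wedge w_b$ be the vector with coordinates $W_{ia}W_{kb}-W_{ka}W_{ib}$, $i<k$. By subadditivity, $\|g_{ab}\|_r^r\le\|w_a\|_r^r\|w_b\|_r^r$, which is the required bound. By the Cauchy--Binet formula,
\begin{align*}
\langle g_{ab},g_{a'b'}\rangle
&=\Bigl(\delta_{aa'}-\frac1p\Bigr)\Bigl(\delta_{bb'}-\frac1p\Bigr)-\Bigl(\delta_{ab'}-\frac1p\Bigr)\Bigl(\delta_{ba'}-\frac1p\Bigr)\\
&=\delta_{aa'}\delta_{bb'}-\delta_{ab'}\delta_{ba'}-\frac1p\langle y_a-y_b,\,y_{a'}-y_{b'}\rangle .
\end{align*}
For $a<b$ and $a'<b'$ the product $\delta_{ab'}\delta_{ba'}$ vanishes, so the vectors in the lemma are orthonormal. Their number is $p(p-1)/2=(p-1)+(p-1)(p-2)/2$, which is the dimension of the space.

\subsection*{Proof of Lemma \ref{lem:pack}}
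In both cases choose the vectors greedily. In (i), Hoeffding's inequality shows that one vector excludes at most a fraction $2e^{-m/8}$ of all sign vectors. In (ii), form $m$ disjoint groups of $N=\lfloor(n-d)/m\rfloor\ge\sqrt n/4$ coordinates, and consider the vectors with one non-zero entry in each group. One vector excludes those that agree with it in more than $m/2$ groups. Their fraction is at most $2^mN^{-m/2}\le n^{-m/8}$ for $n\ge n_0$.

\section*{Appendix B. Concentration and testing inequalities}
In this appendix $C$ is an absolute constant.

\begin{lemma}[\cite{versh}]
\label{lem:cov}
Let $\widehat\Sigma=\frac1t\sum_{k\le t}x(k)x(k)^\top$ with independent $x(k)\sim\mathcal N(0,\Sigma)$, and let $E$ be a fixed subspace of dimension at most $m$. For $u>0$, with probability at least $1-2e^{-u}$,
\[
\|\Pi_E(\widehat\Sigma-\Sigma)\Pi_E\|\le C\|\Sigma\|\Bigl(\sqrt{\frac{m+u}t}+\frac{m+u}t\Bigr).
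\]
\end{lemma}

\begin{lemma}[\cite{tropp}]
\label{lem:tropp}
Let $S_k$ be independent centred random $p\times p$ matrices, and let $v=\max\{\|\sum_k\E S_kS_k^\top\|,\|\sum_k\E S_k^\top S_k\|\}$. Then
\[
\E\Bigl\|\sum_kS_k\Bigr\|\le C\sqrt{v\log(2p)}+C\log(2p)\bigl(\E\max_k\|S_k\|^2\bigr)^{1/2}.
\]
\end{lemma}

\begin{lemma}[Fano, see \cite{yu}]
\label{lem:fano}
Suppose that $N\ge2$ distributions have pairwise Kullback--Leibler divergences at most $\beta$. Then any rule for identifying the true distribution is correct, under at least one of them, with probability at most $(\beta+\log2)/\log N$.
\end{lemma}

\end{document}
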